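# Minimax exponents for nonparametric concurrent regression with smooth, unbounded functional inputs

Claude

*Autonomous unpublished manuscript*

Zhai, Wang and Wang (2024) estimated a function of time and of a function-valued covariate by penalized least squares in a Sobolev–Gaussian tensor product space. Their risk bound is slower than $n^{-1/6}$. We find the optimal exponent. Suppose that the regression function lies in this space with bounded penalty, and that the errors are conditionally centered with bounded conditional variance. Suppose also that the order-$b$ Sobolev norm of the covariate has a bounded $\Psi$-moment, where $R^{-2/(2b+1)}\log\Psi(R)\to\tau\in[0,\infty]$. Then the minimax squared error is $n^{-1/(1+s_\tau)+o(1)}$, where $s_\tau$ solves an explicit equation. The exponent rises continuously from $1/2$ at $\tau=0$ to $(2b+1)/(2b+2)$ at $\tau=\infty$. Penalized least squares attains it without knowledge of $b$ or $\Psi$. For a $p$th moment we obtain the exact order $n^{-1/2}(\log n)^{-p(2b+1)/4}$. With $m$ noisy visits per subject at independent uniform times, the optimal rate in probability gains the term $(nm)^{-4/5}$.

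Keywords and phrases: Concurrent regression, Effective dimension, Gaussian kernel, Minimax rate, Smoothing spline ANOVA.

## 1. INTRODUCTION

Longitudinal studies often record a whole curve at each visit. In stroke rehabilitation, for example, a movement curve is recorded together with a clinical score. For such data Zhai, Wang and Wang [15] introduced the nonparametric concurrent regression model (NCRM)

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1}$$

They estimated $f$ in the tensor product of a cubic spline space and the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel. Their Theorem 3 gives excess risk $O_p(\lambda)$ when the smoothing parameter satisfies $\lambda\to0$ and $n\lambda^6\to\infty$. It has no accompanying lower bound.

The general theory of kernel ridge regression gives the rate $n^{-1/2}$ for bounded kernels [3, 11]. It gives $n^{-1/(1+s)}$ when the effective dimension is $O(\lambda^{-s})$ [3], also for vector-valued responses [7] and heavy-tailed errors [8]. In these results $s$ is an assumption, and they do not say what $s$ is for a Gaussian kernel on a function space.

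The closest work we know concerns particular input laws. For Gaussian inputs, Shi, Yang and Zhou [10, Appendix D] show that a trace condition on the Gaussian kernel operator is equivalent to the same condition on the covariance operator. For a compactly supported product law, Hoang, Wang and Zech [5] find minimax exponents over classes of holomorphic maps.

We allow the covariate to be unbounded and non-Gaussian, with arbitrary dependence across coordinates and over time. This paper makes three contributions. First, we prove an inequality with the best constant for Schatten quasi-norms of the Gaussian kernel operator under an arbitrary measure. Second, we use it to compute the minimax exponent for (1) as a function of the smoothness and the tail of the covariate, including the whole continuum of exponents at the critical tail. The assumptions are those in the abstract. For a covariate that is Lipschitz-like in the sense $b=1$, the exponents fill $[1/2,3/4]$, and for larger $b$ they approach $1$. Third, we strengthen the theorem of [15] for a deterministic $\lambda$, and we find how many random visits per subject the optimal exponent requires.

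Section 2 describes the model space and the kernel inequality. Section 3 defines the estimator, Section 4 states the rates, and Section 5 gives examples. All proofs are in the Appendix.

## 2. NONPARAMETRIC CONCURRENT REGRESSION MODEL

Write $x(t)=\boldsymbol x(t,\cdot)$ for $t\in[0,1]$, with values in $\mathcal U=L^2[0,1]^q$. The pairs $(x_i,y_i)$ are independent copies of a jointly measurable process $(x,y)$ with law $P$.

We use the model space of [15]. Let $\mathcal H^{(1)}$ be the second order Sobolev space on $[0,1]$ with kernel

$$R^{(1)}(t,t')=1+k_1(t)k_1(t')+k_2(t)k_2(t')+\sum_{l\ge1}\frac{2\cos 2\pi l(t-t')}{(2\pi l)^4},$$

where $k_1(t)=t-1/2$ and $k_2=(k_1^2-1/12)/2$; see [4]. Let $\mathcal H_K$ be the RKHS of $K(u,u')=\exp(-\|u-u'\|^2/2)$ on $\mathcal U$. Its elements vanish at infinity, so $\mathcal H^{(2)}=\{1\}\oplus\mathcal H_K$ is an RKHS with kernel $1+K$. The smoothing spline ANOVA decomposition is

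$$\mathcal H=\mathcal H^{(1)}\otimes\mathcal H^{(2)}=\mathcal H_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_4 .$$

Here $\mathcal H_0=\operatorname{span}\{1,k_1\}$, $\mathcal H_1$ is the smooth main effect of $t$, $\mathcal H_2=\mathcal H_K$, and $\mathcal H_3,\mathcal H_4$ are the interactions. With $P_v$ the projection onto $\mathcal H_v$ and fixed weights $\theta_v>0$, the penalty is

$$J(f)=\sum_{v=1}^4\theta_v^{-1}\|P_vf\|_{\mathcal H}^2 .$$

Fix an orthonormal basis $(e_j)$ of $\mathcal U$ and a number $b>0$. Put

$$u_j=\langle u,e_j\rangle,\qquad \|u\|_b^2=\sum_{j\ge1}j^{2b}u_j^2,\qquad a=2b+1 .$$

For a trigonometric basis ordered by frequency, $\|\cdot\|_b$ is equivalent to the periodic Sobolev norm of order $b$.

For $0<s<1$ and $\beta>0$, let $\rho=\rho_s(\beta)\in(0,1)$ be the unique solution of

$$\beta=\frac{(1-\rho)(\rho^{s-1}-1)}{1+\rho^s}. \tag{2}$$

Define

$$h_s(\beta)=\frac12\log\frac{1-\rho^2}{1-\rho^{2s}}-\frac{1-s}{s}\log(1-\rho^s),$$

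$$I(s)=\int_0^\infty h_s(z^{2b})\,dz,\qquad G(s)=a\left\{\frac{I(s)}{2b}\right\}^{2b/a}. \tag{3}$$

For a finite Borel measure $Q$ on $\mathcal U$, let $L_Q$ be the integral operator of $K$ on $L^2(Q)$. Write $\|L_Q\|_s=(\operatorname{tr}L_Q^s)^{1/s}$.

**Theorem 1.** *(i) Let $0<s<1$, and let $\beta_j>0$ satisfy $\sum_jh_s(\beta_j)<\infty$. For every $Q$,*

$$\|L_Q\|_s\le \exp\Big\{\sum_jh_s(\beta_j)\Big\}\int\exp\Big(\sum_j\beta_ju_j^2\Big)dQ(u). \tag{4}$$

*The factor before the integral cannot be reduced.*

*(ii) The function $G$ is a continuous, strictly decreasing bijection from $(1/a,1)$ onto $(0,\infty)$. If $1/a<s<1$ and $Q$ is carried by $\{\|u\|_b\le R\}$, then*

$$\|L_Q\|_s\le Q(\mathcal U)\exp\{G(s)R^{2/a}\}.$$

The proof starts from the classical Hermite expansion of the Gaussian kernel [9, Section 4.3.1]. The extremal measures are exponentially tilted Gaussian laws. Holevo [6] computed traces of powers for such tilted laws in quantum coding, where duality between tilted inputs and converse bounds is also known [14].

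## 3. ESTIMATION AND COMPUTATION

Let $\hat f_\lambda$ minimize over $\mathcal H$ the criterion

$$\frac1n\sum_{i=1}^n\int_0^1\{y_i(t)-f(t,x_i(t))\}^2dt+\lambda J(f). \tag{5}$$

This is the estimator analyzed in Theorem 3 of [15]. We measure error by $\|g\|_P^2=\int_0^1E\,g(t,x(t))^2dt$.

To choose $\lambda$, let $\mathbf K_t$ be the $n\times n$ matrix with entries $1+K(x_i(t),x_j(t))$. Let $\hat\lambda$ solve

$$\hat{\mathcal N}(\lambda):=\int_0^1\operatorname{tr}\{\mathbf K_t(\mathbf K_t+n\lambda I)^{-1}\}\,dt=n\lambda .$$

The left side is continuous, decreasing, positive and smaller than $n$. Hence there is a unique solution, it lies in $(0,1)$, and it can be found by bisection. This rule is a version of the empirical critical radius of [1].

Let $\bar Q$ be the law of $x(T)$, where $T$ is uniform on $[0,1]$ and independent of $x$. Put $\mathcal N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$, where the $\mu_j$ are the eigenvalues of the kernel $1+K$ on $L^2(\bar Q)$. We will use the condition

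$$E\{\epsilon(t)\mid x\}=0,\qquad E\{\epsilon(t)^2\mid x\}\le\sigma^2\quad\text{for almost every }t, \tag{6}$$

with $\sigma>0$ fixed.

**Theorem 2.** *Suppose that (1) holds with $f\in\mathcal H$, and that (6) holds. For every $n$ and every covariate law,*

$$E\|\hat f_{\hat\lambda}-f\|_P^2\le C\{\sigma^2+J(f)\}\inf_{\lambda>0}\Big\{\lambda+\frac{\mathcal N(\lambda)}n\Big\},$$

*where $C$ depends only on $\theta_1,\dots,\theta_4$.*

Bounds of this form are standard [3]. We need this version because $\mathcal N$ does not involve the spline factor. A bound based on the effective dimension of the full tensor product kernel would stop at $n^{-4/5}$.

## 4. STATISTICAL PROPERTIES

Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\Psi(0)=1$, and set $\Psi(\infty)=\infty$. We assume that the limit

$$\tau=\lim_{R\to\infty}R^{-2/a}\log\Psi(R)\in[0,\infty]$$

exists. Our condition on the covariate is

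$$\int_0^1E\,\Psi(\|x(t)\|_b)\,dt\le2. \tag{7}$$

Define

$$s_0=1,\qquad s_\tau=G^{-1}(\tau)\ \ (0<\tau<\infty),\qquad s_\infty=1/a .$$

Let $\mathcal P_\Psi$ consist of the laws that satisfy (1), (6) and (7) with $f\in\mathcal H$ and $J(f)\le1$. Put

$$\mathfrak R_n=\inf_{\tilde f}\sup_{P\in\mathcal P_\Psi}E\|\tilde f-f\|_P^2,\qquad \hat{\mathfrak R}_n=\sup_{P\in\mathcal P_\Psi}E\|\hat f_{\hat\lambda}-f\|_P^2,$$

where the infimum is over all estimators. The following is our main result.

**Theorem 3.** *(i) For every $b>0$ and $\tau\in[0,\infty]$, both $\mathfrak R_n$ and $\hat{\mathfrak R}_n$ equal*

$$n^{-1/(1+s_\tau)+o(1)} .$$

*(ii) If $\tau=0$, there are positive constants $c,C,c_1,c_2$ such that, for large $n$,*

$$\frac{c}{\sqrt{n\Psi(c_1(\log n)^{a/2})}}\le\mathfrak R_n\le\hat{\mathfrak R}_n\le\frac{C}{\sqrt{n\Psi(c_2(\log n)^{a/2})}} .$$

For $\tau>0$ we determine the exponent, but not the factor $n^{o(1)}$.

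We next return to the setting of [15], where $\lambda$ is deterministic and (6) is not assumed. Let

$$\mathcal R(f)=E\int_0^1\{y(t)-f(t,x(t))\}^2dt,$$

and let $f_{P,\lambda}$ minimize $\mathcal R+\lambda J$ over $\mathcal H$.

**Theorem 4.** *Suppose that $E\int_0^1y(t)^2dt<\infty$ and that $\mathcal R$ has a minimizer in $\mathcal H$. Let $f^*$ be the minimizer with the smallest penalty, and put $r(t)=y(t)-f^*(t,x(t))$. Assume one of the following:*

*(a) $s=1$;*

*(b) $s_\tau<s<1$, condition (7) holds, and $E\{r(t)^2\mid x(t)\}\le\sigma^2$ for almost every $t$.*

*If $\lambda\to0$ and $\liminf n\lambda^{1+s}>0$, then*

$$\mathcal R(\hat f_\lambda)-\mathcal R(f^*)=O_p(\lambda),$$

$$\|\hat f_\lambda-f_{P,\lambda}\|_{\mathcal H}=O_p\{(n\lambda^{1+s})^{-1/2}\},\qquad \|f_{P,\lambda}-f^*\|_{\mathcal H}\to0 .$$

Case (a) is the classical rate [3, 11] adapted to (5), and it uses no assumption beyond those of [15]. When $n\lambda^6\to\infty$, it improves their bound $O_p(\lambda^{3/2})$ to $o_p(\lambda^2)$. Case (b) replaces their condition by $n\lambda^{1+s}\gtrsim1$ for any $s\in(s_\tau,1)$. By Theorem 3, the resulting risk exponent cannot be improved over $\mathcal P_\Psi$.

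Finally, suppose that subject $i$ is seen only at $m=m_n\ge1$ times $t_{il}$. We observe $t_{il}$, the curve $x_i(t_{il})$, and $y_{il}=y_i(t_{il})+\sigma\xi_{il}$. The $t_{il}$ are uniform on $[0,1]$, the $\xi_{il}$ are standard normal, and all of them are independent of each other and of the curves. Let $\hat f_{\lambda,m}$ minimize (5) with each integral replaced by the average over the $m$ visits.

**Theorem 5.** *Let $s=1$ or $s_\tau<s<1$, and take $\lambda\asymp n^{-1/(1+s)}+(nm)^{-4/5}$. Then $\|\hat f_{\lambda,m}-f\|_P^2=O_p(\lambda)$ uniformly over $\mathcal P_\Psi$. Conversely, for every estimator there is a law in $\mathcal P_\Psi$ under which its squared error is at least*

$$n^{-1/(1+s_\tau)-o(1)}+c(nm)^{-4/5}$$

*with probability at least $1/8$.*

Thus one visit per subject gives the optimal exponent exactly when $s_\tau\ge1/4$. Otherwise about $n^{(1-4s_\tau)/(4+4s_\tau)}$ visits are needed. Cai and Yuan [2] found a transition of this kind for the mean function. Here its location depends on the tail of the covariate.

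## 5. APPLICATIONS

### 5.1 Moment and Weibull conditions

Theorem 3 gives the following rates for $p,\kappa,\gamma>0$.

| $\Psi(R)$ | Minimax risk |
|---|---|
| $1+R^p$ | of exact order $n^{-1/2}(\log n)^{-pa/4}$ |
| $\exp(\kappa R^\gamma)$, $\gamma<2/a$ | $n^{-1/2}\exp\{-\Theta((\log n)^{a\gamma/2})\}$ |
| $\exp(\kappa R^{2/a})$ | $n^{-1/(1+G^{-1}(\kappa))+o(1)}$ |
| $\exp(\kappa R^\gamma)$, $\gamma>2/a$ | $n^{-a/(a+1)+o(1)}$ |

One point of the critical curve has a closed form. Equation (2) gives $h_{1/2}(\beta)=\frac12\log(1+2/\beta)$. For $b=1$ it follows that $I(1/2)=\pi/\sqrt2$ and $G(1/2)=\frac32\pi^{2/3}$. Hence $\Psi(R)=\exp\{\frac32(\pi R)^{2/3}\}$ yields the rate $n^{-2/3+o(1)}$.

### 5.2 Gaussian and Student inputs

The slow rate also occurs for a single natural covariate law. Let $\alpha>1$ and

$$x(t)\equiv U=W\sum_{j\ge1}j^{-\alpha/2}\xi_je_j,$$

where the $\xi_j$ are independent standard normals, independent of $W>0$.

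If $W$ is constant, then (7) holds for every $a<\alpha$ with $\Psi(R)=\exp(\kappa R^2)$ and $\kappa$ small. The risk is therefore at most $n^{-\alpha/(\alpha+1)+o(1)}$, in agreement with [10].

**Proposition 6.** *Suppose that $W$ has a density $p_W$ with $\log p_W(w)=o(w^{2/\alpha})$ as $w\to\infty$. For this fixed and known covariate law, the minimax risk under (1), (6) and $J(f)\le1$ is $n^{-1/2+o(1)}$.*

The proposition covers Student processes with any number of degrees of freedom. A Gaussian and a Student covariate with the same covariance operator can therefore have exponents near $1$ and equal to $1/2$, respectively.

## APPENDIX

Constants $c,C$ may change from line to line. They do not depend on $n$, $m$ or $\lambda$, and they are uniform over $\mathcal P_\Psi$.

**Traces.** For a positive trace class operator $A$, put $d_\lambda(A)=\operatorname{tr}A(A+\lambda)^{-1}$. This is monotone in $A$, and it is at most $\lambda^{-s}\operatorname{tr}A^s$ for $0<s\le1$. If $A=\sum_lA_l$ with $A_l\succeq0$, then

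$$d_\lambda(A)\le\sum_ld_\lambda(A_l),\qquad \operatorname{tr}A^s\le\sum_l\operatorname{tr}A_l^s\quad(0<s<1). \tag{8}$$

The first inequality follows from $(A+\lambda)^{-1}\preceq(A_l+\lambda)^{-1}$. The second follows by integrating the first against $\lambda^{s-1}d\lambda$.

For random $A$ we have $E\,d_\lambda(A)\le d_\lambda(EA)$. To see this, compute the trace in an eigenbasis of $EA$ and apply Jensen's inequality twice.

The nonzero eigenvalues of $L_Q$ are those of $\int K(u,\cdot)\otimes K(u,\cdot)\,dQ(u)$ on $\mathcal H_K$. Hence (8) also applies to decompositions of $Q$.

**Norms.** Let $\|g\|_n$ be the empirical version of $\|g\|_P$, and put $g_t=g(t,\cdot)$. Since $R^{(1)}(t,t)\le2$, we have $\|g_t\|_{\mathcal H^{(2)}}^2\le2\|g\|_{\mathcal H}^2$ and $|g|\le2\|g\|_{\mathcal H}$.

On $\mathcal H_0$, both $\|\cdot\|_n$ and $\|\cdot\|_P$ equal the norm of $L^2[0,1]$, which is equivalent there to $\|\cdot\|_{\mathcal H}$. Splitting off the component in $\mathcal H_0$ gives

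$$\|g\|_{\mathcal H}^2\le C\{\|g\|_n^2+J(g)\},\qquad \|g\|_{\mathcal H}^2\le C\{\|g\|_P^2+J(g)\}. \tag{9}$$

In particular, $\hat f_\lambda$ and $f_{P,\lambda}$ exist and are unique. We write $J(\cdot,\cdot)$ for the bilinear form of $J$.

*Proof of Theorem 1.* Let $H_l$ be the orthonormal Hermite polynomials for $N(0,1)$. Mehler's formula is

$$\sum_{l\ge0}\rho^lH_l(z)H_l(z')=(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho zz'-\rho^2(z^2+z'^2)}{2(1-\rho^2)}\Big\}.$$

For $0<\rho<1$, put $c_\rho^2=(1-\rho^2)/\rho$ and

$$\phi_l(z;\rho)=(1-\rho^2)^{1/4}\rho^{l/2}e^{-(1-\rho)z^2/2}H_l(c_\rho z).$$

Put $\phi_l(z;0)=z^le^{-z^2/2}/\sqrt{l!}$. In both cases $\sum_l\phi_l(z;\rho)\phi_l(z';\rho)=e^{-(z-z')^2/2}$.

Given a summable sequence $\rho_j\in[0,1)$, define $\Phi_\nu(u)=\prod_j\phi_{\nu_j}(u_j;\rho_j)$ for finitely supported multi-indices $\nu$. The product for $\nu=0$ converges to a positive limit. Factor it out and expand the remaining product, using monotone convergence on the diagonal and Cauchy–Schwarz off it. This gives

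$$K(u,u')=\sum_\nu\Phi_\nu(u)\Phi_\nu(u'),\qquad\text{hence}\qquad \Big\|\sum_\nu c_\nu\Phi_\nu\Big\|_{\mathcal H_K}^2\le\sum_\nu c_\nu^2 . \tag{10}$$

The norm bound is the feature map description of an RKHS [12, Theorem 4.21].

(i) Take $\rho_j=\rho_s(\beta_j)$. Since $h_s(\beta_j)\ge(1-s)\rho_j^s/s$, the sequence $(\rho_j^s)$ is summable. Mehler's formula with parameter $\rho^s$, together with (2), gives

$$\sum_l\rho^{(s-1)l}\phi_l(z;\rho)^2=\Big(\frac{1-\rho^2}{1-\rho^{2s}}\Big)^{1/2}e^{\beta z^2}. \tag{11}$$

Let $w_\nu=\int\Phi_\nu^2\,dQ$ and $\rho^\nu=\prod_j\rho_j^{\nu_j}$. By (10), $L_Q$ is a sum of rank one operators with traces $w_\nu$. By (8) and Hölder's inequality,

$$\operatorname{tr}L_Q^s\le\sum_\nu w_\nu^s\le\Big\{\sum_\nu w_\nu(\rho^\nu)^{s-1}\Big\}^s\prod_j(1-\rho_j^s)^{-(1-s)} .$$

Substituting (11) in each coordinate proves (4).

For sharpness, let $\rho=\rho_s(\beta)$ and define a measure on the line by

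$$Q_{s,\beta}(dz)=e^{-\beta z^2}N(0,v)(dz),\qquad v=\frac{1+\rho^s}{c_\rho^2(1-\rho^s)} .$$

Equation (2) implies $(1-\rho)+\beta+1/(2v)=c_\rho^2/2$. Therefore the $\phi_l(\cdot;\rho)$ are orthogonal under $Q_{s,\beta}$, and

$$\int\phi_l^2\,dQ_{s,\beta}=\frac{(1-\rho^2)^{1/2}\rho^l}{c_\rho\sqrt v}=e^{h_s(\beta)}\{(1-\rho^s)\rho^{sl}\}^{1/s}. \tag{12}$$

Let $Q=\bigotimes_{j\le d}Q_{s,\beta_j}$ on $\operatorname{span}(e_1,\dots,e_d)$. The integral in (4) equals one, and (12) gives $\|L_Q\|_s=\exp\{\sum_{j\le d}h_s(\beta_j)\}$. Now let $d\to\infty$.

(ii) The right side of (2) decreases strictly from $\infty$ to $0$. Both terms of $h_s$ are positive and increase with $\rho$. For the first term this holds because $(1-z^{1/s})/(1-z)$ is a secant slope of a convex function. So $h_s$ decreases in $\beta$.

From (2), $h_s(\beta)=O(\log(1/\beta))$ as $\beta\to0$, and $h_s(\beta)\asymp\beta^{-s/(1-s)}$ as $\beta\to\infty$. Thus $I(s)<\infty$ exactly when $s>1/a$.

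For $s<s'$, take $Q=Q_{s',\beta}$ on the span of $e_1$. Apply (4) with $\beta_1=\beta$ and the other $\beta_j$ tending to infinity. This gives

$$e^{h_{s'}(\beta)}=\|L_Q\|_{s'}<\|L_Q\|_s\le e^{h_s(\beta)} .$$

So $h_s(\beta)$ is strictly decreasing in $s$, and it is continuous in $s$. It tends to zero as $s\uparrow1$, because $\rho\le(1+\beta)^{-1/(1-s)}$. Dominated and monotone convergence now give the stated properties of $G$.

Finally, take $\beta_j=\eta j^{2b}$ in (4). Monotonicity gives $\sum_jh_s(\beta_j)\le I(s)\eta^{-1/(2b)}$. The proof is completed by the identity, valid for all $I>0$,

$$\inf_{\eta>0}\{\eta R^2+I\eta^{-1/(2b)}\}=a\{I/(2b)\}^{2b/a}R^{2/a}. \tag{13}$$

□

*Proof of Theorem 2.* Let $\varphi(u)=1+K(u,\cdot)\in\mathcal H^{(2)}$, so that $\|\varphi(u)\|^2=2$. Let $C_t=E\,\varphi(x(t))\otimes\varphi(x(t))$, and let $\hat C_t$ be its empirical version. Then $\hat{\mathcal N}(\lambda)=\int d_\lambda(\hat C_t)dt$, and the Jensen inequality above gives

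$$E\hat{\mathcal N}(\lambda)\le\int_0^1d_\lambda(C_t)\,dt\le\mathcal N(\lambda).$$

For deterministic $\lambda>0$, define

$$B=\int_0^1\|(C_t+\lambda)^{-1/2}(\hat C_t-C_t)\|_{HS}^2\,dt,\qquad |g|_\lambda^2=\|g\|_P^2+2\lambda\|g\|_{\mathcal H}^2 .$$

Independence gives $EB\le2\mathcal N(\lambda)/n$. Since $\int\langle g_t,(C_t+\lambda)g_t\rangle dt\le|g|_\lambda^2$, Cauchy–Schwarz gives, for all $g,g'\in\mathcal H$,

$$|\langle g',g\rangle_n-\langle g',g\rangle_P|\le(2B)^{1/2}\|g'\|_{\mathcal H}\,|g|_\lambda . \tag{14}$$

Taking $g'=g$ and using $(2B)^{1/2}\|g\|_{\mathcal H}|g|_\lambda\le\frac12|g|_\lambda^2+B\|g\|_{\mathcal H}^2$, we obtain

$$|g|_\lambda^2\le2\|g\|_n^2+(4\lambda+2B)\|g\|_{\mathcal H}^2 . \tag{15}$$

Now let $g=\hat f_{\hat\lambda}-f$ and $Z^2=\|g\|_n^2+\hat\lambda J(g)$. The normal equation is

$$Z^2=\langle\epsilon,g\rangle_n-\hat\lambda J(f,g).$$

By (9) and $\hat\lambda<1$, we have $\hat\lambda\|g\|_{\mathcal H}^2\le CZ^2$. Put

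$$\hat S=\int_0^1\Big\|(\hat C_t+\hat\lambda)^{-1/2}\frac1n\sum_i\epsilon_i(t)\varphi(x_i(t))\Big\|^2dt .$$

Then $|\langle\epsilon,g\rangle_n|\le C\hat S^{1/2}Z$, and so $Z^2\le C\{\hat S+\hat\lambda J(f)\}$.

Both $\hat\lambda$ and $B$ depend only on the covariates. By (6), the conditional mean of $\hat S$ given the covariates is at most $\sigma^2\hat{\mathcal N}(\hat\lambda)/n=\sigma^2\hat\lambda$. Hence (15) yields

$$E\|g\|_P^2\le C\{\sigma^2+J(f)\}\,E(\hat\lambda+\lambda+B).$$

Since $\hat{\mathcal N}$ decreases, $\hat\lambda\le\lambda+\hat{\mathcal N}(\lambda)/n$. Take expectations and minimize over $\lambda$. □

The lower bounds use two lemmas. The first is a form of Assouad's argument [13, Section 2.7.2].

**Lemma 1.** *Suppose we observe $n$ independent pairs $(X_i,f(X_i)+\sigma\xi_i)$, with $X_i\sim Q$ and independent standard normal $\xi_i$. Let $V$ be an $M$-dimensional space with $\|f\|_{L^2(Q)}^2\ge\mu J(f)>0$ for all nonzero $f\in V$. For every estimator there is $f\in V$ with $J(f)\le1$ for which the squared $L^2(Q)$ error is at least $\min(\mu,\sigma^2M/n)/32$ with probability at least $1/8$.*

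*Proof.* Let $v_1,\dots,v_M$ be an $L^2(Q)$-orthonormal basis of $V$, and put $\delta^2=\min(\mu/M,\sigma^2/n)/4$. All the functions $\delta\sum_l\pm v_l$ have $J\le1$. Changing one sign gives Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$.

Choose the signs uniformly at random, and estimate them by the signs of the coefficients of the estimator. Each is wrong with probability at least $1/4$. Therefore at least $M/8$ of them are wrong with probability at least $1/8$. Each wrong sign contributes at least $\delta^2$ to the squared error. □

**Lemma 2.** *Let $\Lambda>0$. Let $\omega:(0,\Lambda]\to(0,1)$ be nonincreasing, with $\log(1-\omega)$ integrable. For $D>0$, put $d=\lfloor\Lambda D\rfloor$, $\omega_j=\omega(j/D)$ and*

$$\pi_\nu=\prod_{j\le d}(1-\omega_j)\omega_j^{\nu_j},\qquad \nu\in\mathbb N_0^d .$$

*Let $A=\int_0^\Lambda\mathsf H(\omega(z))dz$, where $\mathsf H(w)=-\log(1-w)-w\log w/(1-w)$. Then $0<A<\infty$. As $D\to\infty$, at least $e^{AD-o(D)}$ indices satisfy $\pi_\nu\ge e^{-AD-o(D)}$.*

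*Proof.* The function $\mathsf H$ is positive, increasing and at most $1-\log(1-w)$, so $0<A<\infty$. Draw $\nu$ from $\pi$. The mean of $-\log\pi_\nu$ is $\sum_j\mathsf H(\omega_j)=AD+o(D)$, a Riemann sum of a monotone integrable function. Its variance is

$$\sum_{j\le d}\frac{\omega_j(\log\omega_j)^2}{(1-\omega_j)^2}\le d .$$

By Chebyshev's inequality, the indices for which $-\log\pi_\nu$ is within $\sqrt{2d}$ of its mean have total mass at least $1/2$. Each has mass $e^{-AD+o(D)}$. □

*Proof of Theorem 3.* By (8),

$$\mathcal N(\lambda)\le\min\{2/\lambda,\ 1+d_\lambda(L_{\bar Q})\}. \tag{16}$$

*Upper bound in (i).* Let $s_\tau<s<1$, and choose $\tau'$ with $G(s)<\tau'<\tau$. Split $\bar Q$ over the shells $l-1\le\|u\|_b^{2/a}<l$, for $l\ge1$. By (7), shell $l$ has mass at most $Ce^{-\tau'l}$. Theorem 1(ii) and (8) give

$$\operatorname{tr}L_{\bar Q}^s\le C\sum_{l\ge1}e^{-s\{\tau'-G(s)\}l}\le C .$$

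Consequently

$$\mathcal N(\lambda)\le C\lambda^{-s},\qquad 0<\lambda\le1. \tag{17}$$

By (16), this also holds for $s=1$ without any condition on the covariate. Theorem 2 gives $\hat{\mathfrak R}_n\le Cn^{-1/(1+s)}$. Let $s\downarrow s_\tau$ if $\tau>0$, and take $s=1$ if $\tau=0$.

*Reduction for the lower bounds.* Take $x(t)\equiv U\sim Q$, an independent error $\epsilon(t)\equiv\sigma\xi$, and $f\in\mathcal H_K$. Then $J(f)=\|f\|_{\mathcal H_K}^2/\theta_2$, and the data are equivalent to the scalar data of Lemma 1. Averaging an estimator over $t$ does not increase its error.

It therefore suffices to find a probability measure $Q$ with $\int\Psi(\|u\|_b)dQ\le2$, and a space $V\subset\mathcal H_K$ of dimension $M$ on which $\int f^2dQ\ge\mu\|f\|_{\mathcal H_K}^2$. Lemma 1 then gives

$$\mathfrak R_n\ge c\min(\mu,M/n). \tag{18}$$

*Lower bound in (i) for $\tau<\infty$.* Fix $1/a<s<s_\tau$, so that $G(s)>\tau$. Choose $0<I'<I(s)$ such that $\tau'=a\{I'/(2b)\}^{2b/a}>\tau$. There is $C_0\ge1$ with $\Psi(R)\le C_0\exp(\tau'R^{2/a})$ for all $R$. By (13) with $\eta=D^{-2b}$, for every $D>0$,

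$$\Psi(\|u\|_b)\le C_0\exp\Big(I'D+\sum_j\beta_ju_j^2\Big),\qquad \beta_j=(j/D)^{2b}.$$

Choose $\Lambda$ with $\int_0^\Lambda h_s(z^{2b})dz>I'$, and let $d=\lfloor\Lambda D\rfloor$. On $\operatorname{span}(e_1,\dots,e_d)$, define

$$Q'=C_0^{-1}e^{-I'D}\bigotimes_{j\le d}Q_{s,\beta_j}.$$

Then $\int\Psi(\|u\|_b)dQ'\le1$. Since $\Psi\ge1$, the mass of $Q'$ is at most one. Place the remaining mass at zero to obtain $Q$, which satisfies the moment condition.

Take $\rho_j=\rho_s(\beta_j)$ for $j\le d$, and $\rho_j=0$ otherwise. By (12), the functions $\Phi_\nu$ with $\nu\in\mathbb N_0^d$ are orthogonal under $Q'$, and

$$\int\Phi_\nu^2\,dQ'=C_0^{-1}\exp\Big\{\sum_{j\le d}h_s(\beta_j)-I'D\Big\}\pi_\nu^{1/s}.$$

Here $\pi$ is as in Lemma 2 with $\omega(z)=\rho_s(z^{2b})^s$. The lemma applies because $-\log(1-\rho^s)\le s\,h_s(\beta)/(1-s)$. By the choice of $\Lambda$, the factor before $\pi_\nu^{1/s}$ exceeds one for large $D$.

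Let $V$ be spanned by the $\Phi_\nu$ selected in Lemma 2. Using $Q\ge Q'$ and (10), we obtain

$$M\ge e^{AD-o(D)},\qquad \mu\ge e^{-AD/s-o(D)} .$$

Choose $D$ so that $AD=\frac{s}{1+s}\log n$. Then (18) gives $\mathfrak R_n\ge n^{-1/(1+s)-o(1)}$. Let $s\uparrow s_\tau$.

*Lower bound in (i) for $\tau=\infty$.* With probability $1/\Psi(1)$, let $U=M^{-a/2}\sum_{j\le M}\pm e_j$ with independent uniform signs. Otherwise let $U=0$. Then $\|U\|_b\le1$, and the moment condition holds.

The functions $u_je^{-\|u\|^2/2}$, $j\le M$, are among the $\Phi_\nu$ obtained with all $\rho_j=0$. They are orthogonal under $Q$, with squared norms at least $M^{-a}/\{e\Psi(1)\}$. Taking $M=\lceil n^{1/(1+a)}\rceil$ in (18) gives $\mathfrak R_n\ge cn^{-a/(a+1)}$.

*Upper bound in (ii).* Fix $s\in(1/a,1)$. Let $R=c_2(\log n)^{a/2}$, where $sG(s)c_2^{2/a}=(1-s)/4$. Splitting $\bar Q$ at $\|u\|_b=R$ gives

$$\mathcal N(\lambda)\le1+\lambda^{-s}n^{(1-s)/4}+\frac{2}{\lambda\Psi(R)} .$$

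Take $\lambda=\{n\Psi(R)\}^{-1/2}$, which is $n^{-1/2+o(1)}$ because $\tau=0$. After division by $n$, the last term is $2\lambda$. The first two terms are at most $n^{-3/4+s/4+o(1)}=o(\lambda)$. Apply Theorem 2.

*Lower bound in (ii).* Let $d=\lceil8\log_2n\rceil$. The Varshamov–Gilbert bound [13, Lemma 2.9] provides at least $2^{d/8}\ge n$ points of $\{0,1\}^d$ with pairwise Hamming distance at least $d/8$. Multiply them by $4$ and regard them as points $u^{(l)}$ of $\operatorname{span}(e_1,\dots,e_d)$. Then

$$\|u^{(l)}\|_b\le4d^{a/2}\le R:=c_1(\log n)^{a/2},\qquad K(u^{(l)},u^{(l')})\le e^{-d}\quad(l\ne l').$$

Put $p=1/\Psi(R)$ and $M=\lceil\sqrt{np}\,\rceil\le n$. Since $\tau=0$, we have $np\to\infty$. Let $Q$ give mass $p/M$ to each of the first $M$ points, and place the remaining mass at zero. The moment condition holds.

The Gram matrix $\Gamma$ of these points satisfies $\Gamma\succeq I/2$ by diagonal dominance. For $f=\sum_lc_lK(u^{(l)},\cdot)$,

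$$\int f^2dQ\ge\frac pM\,\mathbf c^\top\Gamma^2\mathbf c\ge\frac p{2M}\|f\|_{\mathcal H_K}^2 .$$

Now (18) gives $\mathfrak R_n\ge c\sqrt{p/n}$. □

*Proof of Theorem 4.* By (9), the minimizer of $\mathcal R$ with the smallest penalty exists and is unique. The first order condition is $\langle r,g\rangle_P=0$ for all $g\in\mathcal H$, so $\mathcal R(f)-\mathcal R(f^*)=\|f-f^*\|_P^2$.

Apply this condition to products of a function in $\mathcal H^{(1)}$ and a function in $\mathcal H^{(2)}$. The first space is dense in $L^2[0,1]$ and the second is separable. Hence $E\,r(t)\varphi(x(t))=0$ for almost every $t$. Define

$$S=\int_0^1\Big\|(C_t+\lambda)^{-1/2}\frac1n\sum_ir_i(t)\varphi(x_i(t))\Big\|^2dt .$$

Then $|\langle r,g\rangle_n|\le S^{1/2}|g|_\lambda$. In case (a), $ES\le2\mathcal R(f^*)/(n\lambda)$. In case (b), $ES\le\sigma^2\mathcal N(\lambda)/n$. Together with (17), both cases give

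$$S+B=O_p(\lambda^{-s}/n)=O_p(\lambda).$$

Let $\Delta=f^*-f_{P,\lambda}$. Comparison of the penalized risks gives

$$\|\Delta\|_P^2+\lambda J(f_{P,\lambda})\le\lambda J(f^*). \tag{19}$$

So $\|\Delta\|_{\mathcal H}$ is bounded, by (9). For $g=\hat f_\lambda-f_{P,\lambda}$, the two normal equations and (14) yield

$$\|g\|_n^2+\lambda J(g)=\langle r,g\rangle_n+\langle\Delta,g\rangle_n-\langle\Delta,g\rangle_P\le\{S^{1/2}+(2B)^{1/2}\|\Delta\|_{\mathcal H}\}\,|g|_\lambda .$$

By (9) and (15), $|g|_\lambda^2\le C(1+B/\lambda)\{\|g\|_n^2+\lambda J(g)\}$. Therefore $|g|_\lambda^2=O_p(\lambda^{-s}/n)$. This proves the second assertion, and with (19) it proves the first.

By (19), every weak limit point of $f_{P,\lambda}$ minimizes $\mathcal R$ and has penalty at most $J(f^*)$. It therefore equals $f^*$. Hence

$$J(\Delta)\le2J(f^*)-2J(f^*,f_{P,\lambda})\to0,$$

and (9) gives the third assertion. □

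*Proof of Theorem 5.* Let $\psi(t,u)$ be the canonical feature map of $\mathcal H$, so that $\|\psi\|^2\le4$. Let $\Sigma$ be the expectation of $\psi\otimes\psi$ at $(T,x(T))$.

The formula for $R^{(1)}$ gives $R^{(1)}(t,t')=\sum_l\chi_l(t)\chi_l(t')$ with $|\chi_l|\le Cl^{-2}$. The integral operator of $R^{(1)}(1+K)$ is thus $\sum_l\chi_lL\chi_l$, where $L$ is the integral operator of $1+K$ and $\chi_l$ acts by multiplication. By (8), (16) and (17),

$$d_\lambda(\Sigma)\le\sum_{l\ge1}\mathcal N(c\lambda l^4)\le C\lambda^{-\max(s,1/4)} .$$

For $s=1/4$, use (17) with a slightly smaller exponent. Our choice of $\lambda$ makes both $\mathcal N(\lambda)/n$ and $d_\lambda(\Sigma)/(nm)$ of order $O(\lambda)$.

Write $\psi_{il}=\psi(t_{il},x_i(t_{il}))$, and put

$$\hat\Sigma_m=\frac1{nm}\sum_{i,l}\psi_{il}\otimes\psi_{il},\qquad \zeta_m=\frac1{nm}\sum_{i,l}\{\epsilon_i(t_{il})+\sigma\xi_{il}\}\psi_{il}.$$

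Given the curves, the summands are independent. The conditional means $\hat\Sigma$ and $\zeta$ represent $\langle\cdot,\cdot\rangle_n$ and $\langle\epsilon,\cdot\rangle_n$. Define

$$B'=\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma_m-\hat\Sigma)\|_{HS}^2,\qquad S'=\|(\Sigma+\lambda)^{-1/2}(\zeta_m-\zeta)\|^2 .$$

Their expectations are at most $4d_\lambda(\Sigma)/(nm)$ and $2\sigma^2d_\lambda(\Sigma)/(nm)$. With $S$ defined using $r=\epsilon$, all of $B,B',S,S'$ have expectation $O(\lambda)$.

Let $g=\hat f_{\lambda,m}-f$. The argument for (15) gives

$$|g|_\lambda^2\le2\langle g,\hat\Sigma_mg\rangle+C(\lambda+B+B')\|g\|_{\mathcal H}^2 .$$

Insert the second inequality of (9). Since $\lambda+B+B'=O_p(\lambda)=o_p(1)$, the resulting multiple of $\|g\|_P^2$ can be absorbed on the left. Thus

$$|g|_\lambda^2\le O_p(1)\{\langle g,\hat\Sigma_mg\rangle+\lambda J(g)\}.$$

By the normal equation, the expression in braces equals

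$$\langle\zeta_m,g\rangle-\lambda J(f,g)\le(S^{1/2}+S'^{1/2}+C\lambda^{1/2})\,|g|_\lambda .$$

Hence $|g|_\lambda^2=O_p(\lambda)$, uniformly over the class.

For the converse, consider the time-constant laws used in Theorem 3. Under them the visit data can be generated from the scalar data by adding independent randomness. The same lower bounds therefore hold, with probability at least $1/8$ by Lemma 1.

Next take $x\equiv0$ and $\epsilon\equiv0$, which leaves $nm$ independent observations of a function of $t$. On $V=\operatorname{span}\{\cos2\pi lt:1\le l\le M\}$ we have $\int f^2\ge cM^{-4}J(f)$. Lemma 1 with $M=\lceil(nm)^{1/5}\rceil$ gives the bound $c(nm)^{-4/5}$. The larger of the two bounds is at least half their sum. □

*Proof of Proposition 6.* The upper bound follows from Theorem 2 and (16).

For the lower bound, fix $\Lambda>0$, and put $d=\lfloor\Lambda D\rfloor$ and $w_0=D^{\alpha/2}$. Define $\omega(z)\in(0,1)$ by $\omega/(1-\omega)^2=z^{-\alpha}$. Since $1/(1-\omega)\le1+z^{-\alpha/2}$, Lemma 2 applies. Take $\rho_j=\omega(j/D)$ for $j\le d$, and $\rho_j=0$ otherwise.

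The calculation in (12) remains valid with $s=1$, $\beta=0$ and $v=\rho/(1-\rho)^2$. It shows that, given $W=w_0$, the functions $\prod_{j\le d}\phi_{\nu_j}(U_j;\rho_j)$ are orthogonal with squared norms $\pi_\nu$.

The event $w_0\le W\le w_0(1+1/d)$ has probability $e^{-o(D)}$. For every value of $W$ in this interval, the conditional density of $(U_1,\dots,U_d)$ is at least $e^{-1}$ times its density given $W=w_0$. The other coordinates are conditionally independent of these, and Jensen's inequality gives

$$E\Big\{\exp\Big(-\sum_{j>d}U_j^2\Big)\,\Big|\,W\Big\}\ge e^{-\kappa_\Lambda D-o(D)},\qquad \kappa_\Lambda=\frac{4\Lambda^{1-\alpha}}{\alpha-1}.$$

Consequently, for finite sums over $\nu\in\mathbb N_0^d$,

$$E\Big\{\sum_\nu c_\nu\Phi_\nu(U)\Big\}^2\ge e^{-\kappa_\Lambda D-o(D)}\sum_\nu c_\nu^2\pi_\nu .$$

By Lemma 2 and (10), we may take $M\ge e^{AD-o(D)}$ and $\mu\ge e^{-(A+\kappa_\Lambda)D-o(D)}$. Choose $D$ with $(2A+\kappa_\Lambda)D=\log n$. Lemma 1 then bounds the risk below by

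$$n^{-(A+\kappa_\Lambda)/(2A+\kappa_\Lambda)-o(1)} .$$

As $\Lambda\to\infty$, $A$ increases and $\kappa_\Lambda\to0$, so the exponent tends to $1/2$. □
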